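\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,indentfirst}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{mycor}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{myrem}{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ha}{\mathcal{H}_\alpha}
\newcommand{\Tc}{T_{\mathrm c}}
\newcommand{\Td}{T_{\mathrm d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf Nonlinear Consensus Protocols with Bounded Slopes: the Worst-Case Cost of Accuracy and Linear-Time Averaging on 2-Connected Graphs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper studies the speed of the consensus protocol $\dot x=-Lh(x)$ and of the iteration $x\mapsto x-Lh(x)$. The slopes of $h$ lie in a fixed interval $[\alpha,1]$ with $0<\alpha<1$, the initial values lie in $[0,1]$, and an absolute error $\eps$ is prescribed. We construct an analytic $h$, independent of the network, for which the continuous-time protocol reaches this error on every strongly connected digraph in time $O(\tau\log^2(1/\eps))$. Here $\tau$ is the time scale on which running averages of the linear protocol converge. No admissible $h$ beats the order $\tau$ on any digraph, and the factor $\log^2(1/\eps)$ is optimal in the worst case over digraphs. A discrete-time version of the upper bound shows that on every 2-connected graph with $n$ nodes, with weights computed in advance from the graph, a smooth, time-invariant iteration storing one number per agent computes the average in $O(n\log^2(1/\eps))$ rounds. Linear protocols of this form need order $n^2$ rounds on a ring.
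\end{abstract}

\section{Introduction}

A consensus protocol lets a group of agents agree on a common value by exchanging information with their neighbors. The simplest protocols are {\it ``memoryless''}: each agent stores only its current value and applies the same rule at all times. Their weakness is speed. On a ring of $n$ agents, every doubly stochastic linear iteration needs order $n^2$ rounds to compute the average, even if it is not symmetric \cite{G11}.

Several ways around this difficulty are known. Lifted Markov chains \cite{DHN00,CLP99} and momentum \cite{O17} add state variables; the latter achieves time linear in $n$ on all connected undirected graphs when $n$ is approximately known. Other schemes use time-varying weights \cite{F16} or non-Lipschitz feedback \cite{C06}. Olshevsky and Tsitsiklis \cite{OT10} asked whether a smooth nonlinearity alone can help. For relative error on the line graph they proved a quadratic lower bound, and they suggested that additional state is essential. In the other direction, Liu and Chen \cite{LC08} proved that $\dot x=-Lh(x)$ reaches consensus on every strongly connected digraph when $h$ is strictly increasing. They suggested that such protocols could average large networks more efficiently than linear ones. In their example, however, the nonlinear function also has the larger slopes, so the effect of nonlinearity is not separated from that of gain.

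In this paper the slopes are confined to $[\alpha,1]$, and we ask for absolute error $\eps$ from initial values in $[0,1]$. We show that nonlinearity and directed links together can reduce quadratic time to linear time, at a cost in $\eps$ that is only polylogarithmic. One explicit function serves all strongly connected digraphs, in continuous and in discrete time (Theorem 1). Its cost of accuracy, $\log^2(1/\eps)$, is the smallest possible in a bound valid for all digraphs (Theorem 2). With suitable weights, it averages every 2-connected graph in $O(n\log^2(1/\eps))$ rounds (Theorem 3).

On a directed ring the protocol is the upwind scheme for a scalar conservation law, and it is classical that a nonlinear flux damps periodic solutions \cite{Lax57,CF99}. For a uniformly convex flux the decay is only of order $1/t$, which costs a factor $1/\eps$. To do better, $h$ must be nonlinear at every scale down to $\eps$ and around every possible value of the unknown average. Such a function is far from convex, so the one-sided time estimates of B\'enilan and Crandall \cite{BC81} and of Crandall and Pierre \cite{CP82}, which are the closest earlier tools, do not apply. We replace them by an estimate that uses only one finite difference of $(h^{-1})'$.

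The paper is organized as follows. Section 2 defines the problem. Section 3 introduces the protocol, collects some lemmas, and proves the main results. Section 4 works out two examples, and Section 5 concludes.

\section{Consensus time on graphs}

\begin{mydef}(Weighted Digraph)
A weighted digraph $\G$ on the nodes $1,\dots,n$, $n\ge2$, is given by weights $a_{ij}\ge0$ with $a_{ii}=0$. Node $i$ listens to node $j$ when $a_{ij}>0$. The Laplacian $L=(l_{ij})$ acts by
\[
(Lf)_i=\sum_j a_{ij}(f_i-f_j).
\]
We call $\G$ normalized if $l_{ii}=\sum_ja_{ij}\le1$ for all $i$, and balanced if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$.
\end{mydef}

All digraphs below are strongly connected. By the Perron--Frobenius theorem, $\ker L$ consists of the constant vectors, and there is a unique positive vector $\xi$ with $\xi^TL=0$ and $\sum_i\xi_i=1$. It is uniform if $\G$ is balanced. We write
\[
\av f=\sum_i\xi_if_i,\qquad \osc f=\max_if_i-\min_if_i,\qquad \xi_{\min}=\min_i\xi_i .
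\]
Scalar functions and inequalities are applied to vectors coordinatewise, and $v^+=\max(v,0)$.

\begin{mydef}(Ces\`aro Time)
The Ces\`aro time $\tau=\tau(\G)$ is the least constant such that
\begin{equation}\label{tau}
\osc f\le\tau\|Lf\|_\infty\qquad\text{for all }f\in\mathbb R^n .
\end{equation}
\end{mydef}

If $\dot x=-Lx$ and $x(0)\in[0,1]^n$, then (\ref{tau}) shows that the running average $t^{-1}\int_0^tx(s)ds$ has oscillation at most $\tau/t$. Parameters of this kind are well known for Markov chains \cite{ALW97}. Chatterjee \cite{Ch23} studies the $\ell^2$ analogue and shows that it can be much smaller than the mixing time. Testing (\ref{tau}) on the indicator of a node gives $\tau\ge1$ for normalized digraphs.

Fix $0<\alpha<1$, and let $\Ha$ be the set of functions $h:\mathbb R\to\mathbb R$ with
\[
\alpha\le\frac{h(v)-h(w)}{v-w}\le1\qquad(v\ne w).
\]
For $h\in\Ha$ we consider the protocol of \cite{LC08},
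\begin{equation}\label{cont}
\dot x_i(t)=\sum_ja_{ij}\big(h(x_j(t))-h(x_i(t))\big),
\end{equation}
and, on normalized digraphs, the iteration
\begin{equation}\label{disc}
x_i(t+1)=x_i(t)+\sum_ja_{ij}\big(h(x_j(t))-h(x_i(t))\big).
\end{equation}

\begin{mydef}(Consensus Time)
$\Tc(\G,h,\eps)$ is the least $t$ such that every solution of (\ref{cont}) with $x(0)\in[0,1]^n$ satisfies $\osc x(t)\le\eps$. The number of rounds $\Td(\G,h,\eps)$ is defined in the same way for (\ref{disc}).
\end{mydef}

Both dynamics conserve $\av x$, and neither increases $\max x$ or decreases $\min x$ (see Lemma \ref{mono}). So from the consensus time on, every agent stays within $\eps$ of the group decision $\av{x(0)}$. Below, $C$ denotes positive constants that depend only on $\alpha$ and may change from line to line.

\section{Consensus Analysis}

\subsection*{{\it A. Nonlinear consensus protocol}}

Put $K=2^{13}$ and $\kappa=(1-\alpha)/4$. Given numbers $\beta_j\ge0$ with $2\sum_j\beta_j\le\kappa$, define
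\begin{equation}\label{hdef}
b(v)=1+\sum_{j\ge1}\beta_j\big(1+\cos(\pi K^jv)\big),\qquad B(v)=\int_0^vb(s)\,ds,\qquad h=B^{-1}.
\end{equation}
Since $1\le b\le1+\kappa\le\min(5/4,1/\alpha)$, the function $h$ belongs to $\Ha$. It is odd and $C^1$, and it is real analytic if the sum is finite. In terms of the transmitted values $y=h(x)$, the iteration (\ref{disc}) reads
\begin{equation}\label{yeq}
B(y(t+1))=B(y(t))-Ly(t).
\end{equation}

\subsection*{{\it B. Monotone maps, Lipschitz functions and unimodal vectors}}

The first two lemmas serve the upper bound, and the last two serve the lower bound.

\begin{mylem}\label{mono}(See \cite{CT80} for the last assertion.)
Let $\G$ be normalized and let $g$ be nondecreasing and 1-Lipschitz. The map $\Phi(x)=x-Lg(x)$ preserves order, fixes constant vectors and conserves $\av x$. Moreover,
\[
\av{(\Phi(x)-\Phi(x'))^+}\le\av{(x-x')^+}.
\]
\end{mylem}

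\begin{proof}
The coordinate $\Phi_i(x)=x_i-l_{ii}g(x_i)+\sum_ja_{ij}g(x_j)$ is nondecreasing in every variable. The next two claims follow from $L{\bf 1}=0$ and $\xi^TL=0$. For the last one, average the inequality $(\Phi(x)-\Phi(x'))^+\le\Phi(\max(x,x'))-\Phi(x')$.
\end{proof}

The Euler scheme for (\ref{cont}) with a small step $\eta$ is the iteration (\ref{disc}) for $\eta L$. Hence these properties pass to (\ref{cont}).

\begin{mylem}\label{shift}
Let $b$ be given by (\ref{hdef}), let $j\ge1$, and suppose that $\beta_{l-1}\le4\beta_l$ for $2\le l\le j$. For every $M\in\mathbb R$ there is $d\in\{2^{-3}K^{-j},\,2^{-8}K^{-j}\}$ such that
\[
|b(v-d)-b(v)|\ge2^{-17}\beta_j\qquad\text{for all }v\in[M-7d,M].
\]
\end{mylem}

\begin{proof}
Put $X=K^jM$. For $\delta=2^{-3}$ and $\delta=2^{-8}$, the two intervals $(X-8\delta,X-\delta/4)$ are disjoint subsets of $(X-1,X)$. So one of them contains no integer. Take that $\delta$, and let $d=\delta K^{-j}$.

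For $l>j$ the number $K^ld$ is an even integer, so the $l$-th term of $b$ contributes nothing to $b(v-d)-b(v)$. The $j$-th term contributes
\[
2\beta_j\sin(\pi\delta/2)\,\sin\big(\pi(K^jv-\delta/2)\big).
\]
Here $K^jv-\delta/2\in[X-15\delta/2,X-\delta/2]$ is at distance at least $\delta/4$ from the integers. As $|\sin\pi s|\ge2\,\mathrm{dist}(s,\mathbb Z)$, this contribution has modulus at least $\beta_j\delta^2$. The terms with $l<j$ contribute at most
\[
\pi\delta\sum_{l<j}\beta_lK^{l-j}\le\frac{4\pi}{K-4}\,\delta\beta_j\le2^{-9}\delta\beta_j\le\frac12\beta_j\delta^2 .
\]
The difference is at least $\beta_j\delta^2/2\ge2^{-17}\beta_j$.
\end{proof}

The next lemma finds a point at which a Lipschitz function is almost affine at most of $k$ given scales, with relative error $O(1/k)$. The idea of moving toward larger slopes is in the spirit of Bourgain's points of bounded radial variation \cite{B93}. Define
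\[
\omega(c,r)=\frac1r\,\min_{A\ \mathrm{affine}}\ \max_{|v-c|\le r}|h(v)-A(v)| .
\]

\begin{mylem}\label{flat}
Let $h\in\Ha$, let $k\ge1$ be an integer, and put $p=1/42$. There is $c\in[1/3,2/3]$ such that the numbers $\omega_j=\omega(c,e^{-j})$ satisfy
\begin{equation}\label{flat1}
\sum_{j=0}^k(k\omega_j)^p\le Ck .
\end{equation}
Moreover, put $\tilde\omega_j=\sum_{i=0}^je^{i-j}\omega_i$. For each $j\ge0$ there is an affine function $A_j$, with slope in $[-2,2]$, such that
\begin{equation}\label{flat2}
|h(v)-A_j(v)|\le C\tilde\omega_j\big(e^{-j}+e^j(v-c)^2\big)\qquad(|v-c|\le1).
\end{equation}
\end{mylem}

\begin{proof}
Note that $\omega\le1$. For a compact interval $I$, let $s(I)\in[0,1]$ be the slope of the chord of $h$ over $I$. Let $\Delta(I)|I|$ be the largest deviation of $h$ from this chord on the middle third of $I$. We use two operations.

{\it Splitting.} Cut $I$ at a point where that deviation is attained. One of the two parts has slope at least $s(I)+\Delta(I)$, and its length is at least $|I|/3$. Keep this part.

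{\it Centering.} Keep the middle ninth $I'$ of $I$. Then $s(I')\ge s(I)-18\Delta(I)$, and $\omega(c,|I'|)\le9\Delta(I)$ for all $c\in I'$.

Let $I_0=[1/3,2/3]$. To construct $I_m$, start from $I=I_{m-1}$ and keep track of $g=1+k\big(s(I)-s(I_{m-1})\big)$. Split $I$ as long as $k\Delta(I)>g/36$. Each split multiplies $g$ by at least $37/36$, and $g\le1+k$, so this stops at some value $g_m\ge1$. Then center once to obtain $I_m$. Since $(37/36)^{41}>3$, we have
\[
\frac{|I_{m-1}|}{|I_m|}\le9g_m^{41},\qquad k\big(s(I_m)-s(I_{m-1})\big)\ge\frac{g_m}2-1,\qquad k\,\omega(c,|I_m|)\le g_m
\]
for all $c\in I_m$. The second inequality gives $\sum_{m=1}^kg_m\le4k$. The third also holds for $m=0$ if we set $g_0=k$.

Choose $c\in I_k$. If $|I_{m+1}|<e^{-j}\le|I_m|$, then $k\omega_j\le g_m|I_m|e^j$. Summing a geometric series, these indices $j$ contribute at most $C(g_mg_{m+1}^{41})^p\le C(g_m+g_{m+1})$ to (\ref{flat1}). Since $|I_k|<e^{-k}$, the values $m=0,\dots,k-1$ cover all $2\le j\le k$. The indices $j=0,1$ contribute at most $2k$. This proves (\ref{flat1}).

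Let $A_j$ attain the minimum in $\omega_j$. Its slope has modulus at most $1+\omega_j\le2$. The affine function $A_i-A_{i+1}$ is bounded by $e^{-i}(\omega_i+\omega_{i+1})$ for $|v-c|\le e^{-i-1}$. Hence, for $l\le i$, it is bounded by $e^{1-l}(\omega_i+\omega_{i+1})$ for $|v-c|\le e^{-l}$. Telescoping gives, for $0\le l\le j$ and $|v-c|\le e^{-l}$,
\[
|h(v)-A_j(v)|\le Ce^{-l}\sum_{i=l}^j\omega_i\le Ce^{j-2l}\tilde\omega_j .
\]
Taking the largest such $l$ gives (\ref{flat2}).
\end{proof}

The {\it directed ring} $\mathcal R_n$ has $(Lf)_j=f_j-f_{j-1}$, with indices modulo $n$. Call a vector $x$ on the ring {\it unimodal} if every set $\{j:x_j>v\}$ is an arc, possibly empty or the whole ring. Write $\hat x=\frac1n\sum_jx_je^{-2\pi\mathrm ij/n}$.

\begin{mylem}\label{uni}
On $\mathcal R_n$, $n\ge3$, the protocol (\ref{cont}) preserves unimodality. For a nonconstant unimodal vector $x$, put
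\[
E=\av{(x-\av x)^2}^{1/2},\qquad N=|\hat x|,\qquad\Gamma=n\av{(Lx)^2}^{1/2}.
\]
Then $N>0$ and $1\le E/N\le8\pi(\Gamma/E)^{3/2}$.
\end{mylem}

\begin{proof}
An Euler step of size at most $1$ puts the new value at $j$ between the old values at $j-1$ and $j$. If a superlevel set was a proper arc $\{l,\dots,m\}$, the new one contains $\{l+1,\dots,m\}$ and is contained in $\{l,\dots,m+1\}$. So it is again an arc. Unimodal vectors form a closed set, and the first claim follows.

Let $u=x-\av x$ and $R=\osc x$. Identify node $j$ with the arc of length $2\pi/n$ centered at the angle $2\pi j/n$. For $\min x<v<\max x$, the sets $\{x>v\}$ become nested arcs, with lengths $2\pi a_v$ and centers $\phi_v$. Choose a half circle, with center $\phi$, that contains or is contained in each of them. Then $|\phi_v-\phi|\le\pi|a_v-1/2|$, so $\cos(\phi_v-\phi)\ge\sin\pi a_v$. From $x=\min x+\int{\bf 1}_{\{x>v\}}dv$ we obtain
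\[
\hat x=\int\frac{\sin\pi a_v}{n\sin(\pi/n)}\,e^{-\mathrm i\phi_v}\,dv,\qquad N\ge\frac1\pi\int\sin^2\pi a_v\,dv>0,
\]
and also
\[
\av{|u|}\le\int2a_v(1-a_v)\,dv\le\int\sin\pi a_v\,dv\le(\pi RN)^{1/2}.
\]
Thus $E^4\le R^2\av{|u|}^2\le\pi R^3N$. Since $u$ takes both signs,
\[
\frac{R^2}2\le\osc(u|u|)\le\sum_j|u_j-u_{j-1}|\,(|u_j|+|u_{j-1}|)\le2\Gamma E .
\]
Therefore $E^4\le8\pi(\Gamma E)^{3/2}N$. Finally, $N\le E$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection*{{\it C. Main results}}

\begin{mythm}\label{upper}
For every $0<\eps\le1/2$ there is a real analytic $h\in\Ha$, depending only on $\alpha$ and $\eps$, such that every strongly connected digraph satisfies
\begin{equation}\label{upc}
\Tc(\G,h,\eps)\le C\,\tau\log^2(1/\eps),
\end{equation}
and every normalized one satisfies
\begin{equation}\label{upd}
\Td(\G,h,\eps)\le C\big(\tau+\log(1/\xi_{\min})\big)\log^2(1/\eps).
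\end{equation}
For every $0<\gamma\le1$ there is also a single $C^1$ function $h\in\Ha$ for which both bounds hold for all $0<\eps\le1/2$, with $\gamma^{-1}\log^{2+\gamma}(1/\eps)$ in place of $\log^2(1/\eps)$.
\end{mythm}

Inequality (\ref{tau}) controls time averages of $y$. To pass from time averages to values at a single time, we first show that a node can cross a gap of size $d$ quickly in only one direction. The proof uses a recursion in two time indices, a device that goes back to Crandall and Liggett \cite{CL71}.

\begin{myprop}\label{lag}
Let $\G$ be normalized, and let $B$ be any $C^1$ function with $1\le b=B'\le2$. Let $z(t)\in[\ell,M]^n$, $t=0,1,\dots$, solve (\ref{yeq}), and let $0<d<M-\ell$ and $\mu>0$.

1. If $b(v-d)\ge(1+\mu)b(v)$ on $[\ell+d,M]$, then for all $t,m\ge0$,
\[
\av{(z(t)-z(t+m)-d)^+}\le2^{m+1}(1+\mu/2)^{-t}(M-\ell).
\]

2. If $b(v)\ge(1+\mu)b(v-d)$ on $[\ell+d,M]$, then the same bound holds for $\av{(z(t+m)-z(t)-d)^+}$.
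\end{myprop}

\begin{proof}
Part 2 is part 1 applied to $-z$ and to the function $v\mapsto-B(-v)$.

For part 1, put $w(t)=z(t)+d$. Let $B_1$ and $B_2$ be primitives of
\[
b_1(v)=\begin{cases}b(v),&v\le M,\\ b(v-d),&v>M,\end{cases}\qquad
b_2(v)=\begin{cases}b(v),&v<\ell+d,\\ b(v-d),&v\ge\ell+d.\end{cases}
\]
Then $z$ solves (\ref{yeq}) with $B_1$, and $w$ solves it with $B_2$. The function $D=B_2-B_1$ is nondecreasing on $\mathbb R$, and $D'\ge\mu b_1$ on $(\ell+d,M)$. Define
\begin{align*}
P(t,m)&=\av{\big(B_1(z(t))-B_1(w(t+m))\big)^+},\\
Q(t,m)&=\av{\big(D(z(t))-D(w(t+m))\big)^+}.
\end{align*}
Only nodes with $\ell+d\le w_i(t+m)<z_i(t)\le M$ contribute. Hence $P$ and $Q$ are at most $2(M-\ell)$, and
\[
Q\ge\mu P,\qquad Q(t,0)=0,\qquad (P+Q)(t,m)=\av{\big(B_2(z(t))-B_2(w(t+m))\big)^+}.
\]

Let $m\ge1$ and $s=t+m$, and let $\Phi$ be the map of Lemma \ref{mono} with $g=B_1^{-1}$. The equations for $z$ and $w$ give
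\begin{align*}
B_2(z(t+1))&=D(z(t+1))+\Phi\big(B_1(z(t))\big),\\
B_2(w(s+1))&=D(w(s))+\Phi\big(B_1(w(s))\big).
\end{align*}
Subtract, take positive parts and average. By Lemma \ref{mono},
\[
P(t+1,m)+Q(t+1,m)\le Q(t+1,m-1)+P(t,m).
\]
Multiply by $2^{-m}$ and sum over $m\ge1$. With $V(t)=\sum_{m\ge1}2^{-m}P(t,m)$, this gives
\[
V(t+1)+\frac12\sum_{m\ge1}2^{-m}Q(t+1,m)\le V(t).
\]
So $(1+\mu/2)V(t+1)\le V(t)$. The claim follows, because $V(0)\le2(M-\ell)$ and $\av{(z(t)-w(t+m))^+}\le P(t,m)\le2^mV(t)$.
\end{proof}

{\bf Proof of Theorem \ref{upper}.} Let $k=\lceil\log_K(3/\eps)\rceil$, and define $h$ by (\ref{hdef}). For the first assertion take $\beta_j=\kappa/(2k)$ for $j\le k$ and $\beta_j=0$ for $j>k$. For the second take $\beta_j=\kappa\gamma j^{-1-\gamma}/4$ for all $j$. In both cases $2\sum_j\beta_j\le\kappa$, and Lemma \ref{shift} applies for every $j\le k$.

Let $\G$ be normalized, and put $\Lambda=\tau+\log(1/\xi_{\min})\ge1$. We claim that if $y$ solves (\ref{yeq}), $1\le j\le k$ and $\osc y(0)>2K^{-j}$, then $\osc y$ decreases by at least $2^{-8}K^{-j}$ within $C\Lambda/\beta_j$ rounds.

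Since $B$ is odd, we may replace $y$ by $-y$. So assume that the nodes at which $y(0)$ is at most the midpoint of its range have $\xi$-weight at least $1/2$. Let $M=\max y(0)$, take $d$ from Lemma \ref{shift}, and put $\ell=M-8d$. As $8d\le K^{-j}$, the level $\ell$ lies above the midpoint.

Let $z$ solve (\ref{yeq}) with $z(0)=\max(y(0),\ell)$. By Lemma \ref{mono}, $y(s)\le z(s)$ and $z(s)\in[\ell,M]^n$ for all $s$. Since $1\le b\le5/4$, we have $B(M)-B(\ell)\le10d$ and
\begin{equation}\label{mean}
\av{z(s)}-\ell\le\av{B(z(s))}-B(\ell)=\av{B(z(0))}-B(\ell)\le5d .
\end{equation}

By Lemma \ref{shift} and continuity, one of the two cases of Proposition \ref{lag} holds with $\mu=2^{-18}\beta_j$. Set
\[
W=\lceil20\tau\rceil,\qquad t_0=\Big\lceil\frac2\mu\Big(W+5+\log_2\frac1{\xi_{\min}}\Big)\Big\rceil,\qquad t_1=t_0+W\le\frac{C\Lambda}{\beta_j}.
\]
Since $(1+\mu/2)^{2/\mu}\ge2$, the bound in Proposition \ref{lag} is at most $\xi_{\min}d/2$ for $t\ge t_0$ and $m\le W$. Put $s_0=t_1$ in case 1 and $s_0=t_0$ in case 2. In both cases, at every node,
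\begin{equation}\label{window}
z_i(t_1)\le z_i(s)+\frac{3d}2\qquad(s_0\le s<s_0+W).
\end{equation}

Let $\bar z$ be the average of $z(s)$ over these $W$ times. Summing (\ref{yeq}) gives $WL\bar z=B(z(s_0))-B(z(s_0+W))$. By (\ref{tau}), $\osc\bar z\le10d\,\tau/W\le d/2$. Together with (\ref{mean}) and (\ref{window}), this yields
\[
y_i(t_1)\le z_i(t_1)\le\av{\bar z}+\frac d2+\frac{3d}2\le\ell+7d=M-d .
\]
The minimum of $y$ does not decrease, so the claim is proved.

Initially $\osc y\le1$. At most $2^9K$ applications of the claim reduce the bound on $\osc y$ from $2K^{1-j}$ to $2K^{-j}$. Hence, after $C\Lambda\sum_{j\le k}\beta_j^{-1}$ rounds,
\[
\osc x\le\tfrac54\osc y\le3K^{-k}\le\eps .
\]
The sum is at most $Ck^2$ for the first choice of $\beta_j$ and at most $C\gamma^{-1}k^{2+\gamma}$ for the second. This proves the discrete-time bounds.

For an arbitrary strongly connected digraph, apply (\ref{upd}) to $\eta L$ with $\eta$ small. This Laplacian has the same $\xi$ and has Ces\`aro time $\tau/\eta$. So the Euler scheme for (\ref{cont}) has oscillation at most $\eps$ from time $C(\tau+\eta\log(1/\xi_{\min}))\log^2(1/\eps)$ on. Letting $\eta\to0$ proves (\ref{upc}). The second choice of $\beta_j$ is treated in the same way. \qed

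\begin{myrem}
The function $h$ uses no information about the network, not even its size. Since $\alpha$ may be close to $1$, its slopes can be arbitrarily close to those of the linear protocol. The constant $C$ produced by the proof is very large, so the gain established here is asymptotic.
\end{myrem}

Next we show that neither factor in (\ref{upc}) can be improved.

\begin{mythm}\label{lower}
Let $h\in\Ha$ be arbitrary. It may depend on the digraph and on $\eps$.

1. Every strongly connected digraph satisfies $\Tc(\G,h,\eps)\ge(1/2-\eps)\tau$. If $\G$ is normalized, the same holds for $\Td$.

2. There is $C_0$, depending only on $\alpha$, such that if $n\ge3$ and $\log(1/\eps)\ge C_0n$, then
\[
\Tc(\mathcal R_n,h,\eps)\ge n^2\log(1/\eps)/C_0 .
\]
\end{mythm}

{\bf Proof of Theorem \ref{lower}.} For part 1, take $f$ with $\|Lf\|_\infty=1$ and $\osc f=\tau$. Start from $x(0)=({\bf 1}+Lf)/2$, which lies in $[0,1]^n$ and has $\av{x(0)}=1/2$. Then
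\[
x(t)=\frac12{\bf 1}+LU(t),\qquad U(t)=\frac f2-\int_0^th(x(s))\,ds,
\]
with a sum in place of the integral for (\ref{disc}). Since $\osc h(x(s))\le1$,
\[
\frac\tau2-t\le\osc U(t)\le\tau\big\|x(t)-\tfrac12{\bf 1}\big\|_\infty\le\tau\osc x(t).
\]
This proves part 1.

For part 2, let $k=\lfloor\log(1/\eps)\rfloor$ and take $c$ from Lemma \ref{flat}. Start from the unimodal vector $x_j(0)=c+\frac13\cos(2\pi j/n)$. By uniqueness of solutions, $x(t)$ is never constant. With the notation of Lemma \ref{uni}, put
\[
q=(E/N)^{1/3}\ge1,\qquad\sigma=\log(1/E),\qquad\theta=t/n^2 .
\]
Initially $q=2^{1/6}$ and $\sigma=\sigma_0=\log(3\sqrt2)\in(1,2)$.

We first bound the decay of $E$ from below. The integrals $\int_{x_{j-1}}^{x_j}(v-c)h'(v)dv$ sum to zero around the ring. Hence
\[
\frac{d}{dt}E^2=-\frac2n\sum_j\int_{x_{j-1}}^{x_j}(x_j-v)h'(v)\,dv\le-\alpha\,\frac{\Gamma^2}{n^2}.
\]
By Lemma \ref{uni}, $d\sigma/d\theta\ge q^4/C$. We may therefore use $\sigma\in[\sigma_0,\infty)$ as the independent variable. Denoting derivatives in $\sigma$ by primes, we have
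\begin{equation}\label{clock}
0<\theta'\le Cq^{-4}.
\end{equation}

Next we bound the decay of $N$ from above. For every vector $f$ we have $\widehat{Lf}=\zeta\hat f$, where $\zeta=1-e^{-2\pi\mathrm i/n}$ satisfies $|\zeta|\le2\pi/n$ and $0\le\mathrm{Re}\,\zeta\le2\pi^2/n^2$. While $j\le\sigma\le j+1$, let $s_j$ be the slope of $A_j$ and put $\rho=h(x)-A_j(x)$. By (\ref{flat2}), $\av{|\rho|}\le C\tilde\omega_jE$. Since $d\hat x/dt=-\zeta(s_j\hat x+\hat\rho)$, it follows that
\[
\frac d{d\theta}\log\frac1N\le C+Cn\tilde\omega_jq^3 .
\]

Now differentiate the identity $3\log q=-\sigma+\log(1/N)$. This gives
\[
3q'+q\le Cq\theta'+Cn\tilde\omega_jq^4\theta'\le C(\theta')^{3/4}+Cn\tilde\omega_j\le\frac12+C\theta'+Cn\tilde\omega_j ,
\]
where we used (\ref{clock}) and then Young's inequality. Let $\theta_j$ be the increment of $\theta$ over $[j,j+1]\cap[\sigma_0,\infty)$. Integrating with the factor $e^{\sigma/3}$ up to an integer $m\ge8$, we get
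\[
1\le q(m)\le\frac14+\frac12+C\sum_{j<m}e^{(j-m)/3}(\theta_j+n\tilde\omega_j).
\]
By the definition of $\tilde\omega_j$, we may replace $\tilde\omega_j$ by $\omega_j$ here at the cost of a larger $C$. So either the terms $\theta_j$ or the terms $n\omega_j$ contribute at least $1/C$ to the sum. As $s\mapsto s^p$ is subadditive, in both cases
\[
1\le C\sum_{j<m}e^{p(j-m)/3}\big(\theta_j+(n\omega_j)^p\big).
\]
Summing over $8\le m\le k$ and using (\ref{flat1}), we obtain
\[
k-7\le C\sum_{j<k}\theta_j+C(n/k)^pk .
\]
If $C_0$ is large, then $k\ge28$ and the last term is at most $k/4$. So $\sigma$ needs time at least $n^2k/C$ to reach $k$. Before that, $\osc x\ge E>e^{-k}\ge\eps$. Enlarging $C_0$ completes the proof. \qed

\begin{mycor}\label{minimax}
For $0<\eps\le1/4$, with the supremum taken over all strongly connected digraphs,
\[
\frac1C\log^2(1/\eps)\le\inf_{h\in\Ha}\ \sup_{\G}\ \frac{\Tc(\G,h,\eps)}{\tau(\G)}\le C\log^2(1/\eps).
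\]
\end{mycor}

\begin{proof}
The upper bound is (\ref{upc}). If $\log(1/\eps)\ge3C_0$, apply part 2 of Theorem \ref{lower} with $n=\lfloor\log(1/\eps)/C_0\rfloor$, and note that $\tau(\mathcal R_n)=\lfloor n/2\rfloor$. Otherwise apply part 1.
\end{proof}

\begin{myrem}
Since (\ref{upd}) implies (\ref{upc}) by passing to the limit, the factor $\log^2(1/\eps)$ cannot be lowered in (\ref{upd}) either.
\end{myrem}

Finally, we choose the weights. Recall that an undirected graph with $n\ge3$ nodes is {\it 2-connected} if it remains connected when any one node is deleted.

\begin{mythm}\label{design}
Every 2-connected graph with $n$ nodes carries a strongly connected, balanced, normalized digraph $\G$ on all its nodes, using each edge in at most one direction, with $\tau(\G)\le2n$. Consequently, for $0<\eps\le1/2$ and the analytic function $h$ of Theorem \ref{upper}, the iteration (\ref{disc}) satisfies
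\[
\max_i\Big|x_i(t)-\frac1n\sum_jx_j(0)\Big|\le\eps
\]
for all $x(0)\in[0,1]^n$ and all $t\ge Cn\log^2(1/\eps)$.
\end{mythm}

{\bf Proof of Theorem \ref{design}.} We use the $st$-numbering theorem \cite{LEC67}: the nodes of a 2-connected graph can be numbered so that $1$ and $n$ are adjacent and every other node has both a lower and a higher neighbor. Let $\mathcal P$ be the set of increasing paths from $1$ to $n$ with at least two edges. Every node lies on such a path.

For a probability distribution $\nu$ on $\mathcal P$, let $r_i$ be the probability that the path contains $i$. Choose $\nu$ to maximize $\sum_i\log r_i$; this is the proportional fairness criterion of \cite{KMT98}. Then all $r_i$ are positive. Differentiating along $(1-s)\nu+s\delta_P$ at $s=0$ gives
\begin{equation}\label{fair}
\sum_{i\in P}\frac1{r_i}\le n\qquad\text{for every }P\in\mathcal P .
\end{equation}

Close each path to a cycle by a step from $n$ to $1$, and let $a_{ij}$ be the probability that the cycle steps from $i$ to $j$. Then $\sum_ja_{ij}=\sum_ja_{ji}=r_i\le1$. So the digraph is balanced and normalized. It is strongly connected, because every node lies on a cycle of positive probability through node $1$.

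Suppose $\|Lf\|_\infty\le1$. Then for every $i$,
\[
f_i\le\frac1{r_i}+\max\{f_j:a_{ij}>0\}.
\]
Starting from $i<n$, move repeatedly to a maximizing $j$ until node $n$ is reached. The resulting path is increasing and is part of a member of $\mathcal P$. By (\ref{fair}), $f_i-f_n\le n$. The same holds for $-f$, so $\tau\le2n$. The last assertion follows from (\ref{upd}), since $\xi_{\min}=1/n$. \qed

\begin{myrem}
Theorem \ref{design} does not conflict with \cite{OT10}. That bound concerns the line graph, and it measures error relative to an initial disagreement that may be arbitrarily small. This allows a reduction to the linearized protocol. When the range of the data and the absolute error are prescribed, the linearization need not determine the running time.
\end{myrem}

\section{Examples}

Two examples, both computed by hand, show the size of the gain and the role of the topology.

\medskip
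{\bf Example 1:}\quad Consider the directed ring $\mathcal R_n$, $n\ge3$, for which $\tau=\lfloor n/2\rfloor$.

Case 1. The protocol is linear, $h(v)=sv$ with $0<s\le1$. Start from $x_j(0)=(1+\cos(2\pi j/n))/2$. Under (\ref{cont}),
\[
\osc x(t)\ge|\hat x(t)|\ge\tfrac14e^{-2\pi^2t/n^2}.
\]
Under (\ref{disc}), each round multiplies $|\hat x|$ by $|1-s\zeta|\ge\cos(\pi/n)$. So both consensus times are at least of order $n^2\log(1/\eps)$ for $\eps\le1/8$.

Case 2. The protocol is that of Theorem \ref{upper}. Both times are $O(n\log^2(1/\eps))$. For $\eps=n^{-10}$, for instance, this is $O(n\log^2n)$, against order $n^2\log n$ in Case 1.

Thus the speedup on the ring is unbounded when $\log(1/\eps)=o(n)$. The linear protocol $h(v)=v$ has $\Tc=O(n^2\log(n/\eps))$. So by Theorem \ref{lower}, once $\log(1/\eps)\ge C_0n$, no $h\in\Ha$ improves $\Tc$ by more than a constant factor.

\medskip
{\bf Example 2:}\quad Consider the line graph on $n$ nodes with any strongly connected, balanced, normalized weights. Balance forces $a_{i,i+1}=a_{i+1,i}\le1$. Define $f$ by $a_{i,i+1}(f_{i+1}-f_i)=\min(i,n-i)$. Then $\|Lf\|_\infty\le1$ and $\osc f\ge\lfloor n^2/4\rfloor$. By Theorem \ref{lower}, every $h\in\Ha$ needs at least $(1/2-\eps)\lfloor n^2/4\rfloor$ rounds. So ``2-connected'' cannot be replaced by ``connected'' in Theorem \ref{design}, although one extra edge joining the two ends makes linear time possible.

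\section{Conclusions}

We have studied nonlinear consensus protocols with slopes in $[\alpha,1]$, for data in $[0,1]$ and absolute error $\eps$. In continuous time, the best guarantee valid on all strongly connected digraphs is of order $\tau\log^2(1/\eps)$, and an explicit function attains it. In discrete time, the same function averages every 2-connected network in $O(n\log^2(1/\eps))$ rounds, with weights computed in advance and without auxiliary variables or a time-varying schedule.

Two questions remain open. The lower bound in Corollary \ref{minimax} uses rings whose size is proportional to $\log(1/\eps)$, and the optimal dependence on $\eps$ for much larger rings is not determined here. We also do not know whether a memoryless Lipschitz iteration outside the family (\ref{disc}) can average the line graph to a fixed absolute error in $o(n^2)$ rounds.

\begin{thebibliography}{99}

\bibitem{ALW97} D. Aldous, L. Lov\'asz and P. Winkler, Mixing times for uniformly ergodic Markov chains, {\it Stochastic Process. Appl.} 71 (1997), 165--185.

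\bibitem{BC81} Ph. B\'enilan and M. G. Crandall, Regularizing effects of homogeneous evolution equations, in {\it Contributions to Analysis and Geometry}, Johns Hopkins Univ. Press, 1981, 23--39.

\bibitem{B93} J. Bourgain, On the radial variation of bounded analytic functions on the disc, {\it Duke Math. J.} 69 (1993), 671--682.

\bibitem{Ch23} S. Chatterjee, Spectral gap of nonreversible Markov chains, arXiv:2310.10876.

\bibitem{CLP99} F. Chen, L. Lov\'asz and I. Pak, Lifting Markov chains to speed up mixing, {\it Proc. 31st ACM STOC}, 1999, 275--281.

\bibitem{CF99} G.-Q. Chen and H. Frid, Decay of entropy solutions of nonlinear conservation laws, {\it Arch. Ration. Mech. Anal.} 146 (1999), 95--127.

\bibitem{C06} J. Cort\'es, Finite-time convergent gradient flows with applications to network consensus, {\it Automatica} 42 (2006), 1993--2000.

\bibitem{CL71} M. G. Crandall and T. M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, {\it Amer. J. Math.} 93 (1971), 265--298.

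\bibitem{CP82} M. G. Crandall and M. Pierre, Regularizing effects for $u_t+A\varphi(u)=0$ in $L^1$, {\it J. Funct. Anal.} 45 (1982), 194--212.

\bibitem{CT80} M. G. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, {\it Proc. Amer. Math. Soc.} 78 (1980), 385--390.

\bibitem{DHN00} P. Diaconis, S. Holmes and R. M. Neal, Analysis of a nonreversible Markov chain sampler, {\it Ann. Appl. Probab.} 10 (2000), 726--752.

\bibitem{F16} A. Falsone, K. Margellos, S. Garatti and M. Prandini, Finite time distributed averaging over ring networks, arXiv:1608.08358.

\bibitem{G11} B. Gerencs\'er, Markov chain mixing time on cycles, {\it Stochastic Process. Appl.} 121 (2011), 2553--2570.

\bibitem{KMT98} F. P. Kelly, A. K. Maulloo and D. K. H. Tan, Rate control for communication networks: shadow prices, proportional fairness and stability, {\it J. Oper. Res. Soc.} 49 (1998), 237--252.

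\bibitem{Lax57} P. D. Lax, Hyperbolic systems of conservation laws II, {\it Comm. Pure Appl. Math.} 10 (1957), 537--566.

\bibitem{LEC67} A. Lempel, S. Even and I. Cederbaum, An algorithm for planarity testing of graphs, in {\it Theory of Graphs (Rome, 1966)}, Gordon and Breach, 1967, 215--232.

\bibitem{LC08} X. Liu and T. Chen, Consensus problems in networks of agents under nonlinear protocols with directed interaction topology, arXiv:0804.3628.

\bibitem{O17} A. Olshevsky, Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control, arXiv:1411.4186.

\bibitem{OT10} A. Olshevsky and J. N. Tsitsiklis, A lower bound for distributed averaging algorithms, arXiv:1003.5941.

\end{thebibliography}

\end{document}
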